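\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern,amssymb,amsmath,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\lmin}{\lambda_{\min}}

\begin{document}

\title{Elephants and Mice: Rate-Optimal Inference for Clusters of Arbitrary Size and Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regression on cluster averages stays consistent when a few clusters are very large. Its Wald test, however, is justified only under joint restrictions on cluster sizes and within-cluster dependence. Without them, a 5\% test can reject a true hypothesis more than 65\% of the time. We construct an estimator and a confidence set that need no such restrictions. Given a bound on one standardized moment of the averaged errors, the set has correct finite-sample coverage for all cluster sizes and any mixture of weak, semi-strong and strong dependence. Its expected radius is bounded by an explicit function of the unknown variances, and a lower bound shows that this function determines the attainable rates for every variance profile. The rate is never worse than that of the averaging estimator and can be better by any power of the number of clusters. We also obtain a test that has correct asymptotic level in all these configurations and loses no power against the Wald test under the earlier conditions.
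\end{abstract}

\section{Introduction}

Cluster-robust inference rests on a central limit theorem across clusters, and hence on the premise that no cluster matters much. For pooled ordinary least squares (POLS), \citet{HL} and \citet{DMN} secure this by limiting the largest cluster size. \citet{SW} and \citet{CSW} show how inference fails when sizes have heavy tails, and \citet{KS} prove impossibility results for large clusters with unknown dependence.

One response is to give all clusters the same weight. \citet{DBD}, henceforth DBD, regress cluster averages on cluster averages and prove that this between estimator is consistent for any sizes. Their main result on inference (Theorems 4.2--4.4) gives a chi-squared limit for the Wald statistic in two cases. Either a positive fraction of the clusters is strongly dependent, or none is and a positive fraction is nearly balanced. Later work keeps conditions of this kind. \citet{DBD2} use the same cases for an average of cluster-level estimates. \citet{YTT} allow arbitrary sizes in general estimating equations, but require the mean covariance of the averaged scores to stay bounded away from zero, which excludes weak dependence with growing clusters. \citet{GW} estimate optimal weights for groups of comparable size.

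Equal weighting cannot do without such conditions. It tames the largest clusters, the elephants, but under weak dependence the variance may then be dominated by the smallest ones, the mice. A few strongly dependent clusters among weakly dependent ones have the same effect, even when all sizes are equal.

This paper removes the restrictions and finds the precision that can be achieved without them. First, we give a confidence set that is valid in finite samples for all sizes and all variances of the averaged errors (Theorem \ref{thm:upper}). It needs only a standardized moment of some order above two. In each regime of DBD it attains the rate of infeasible inverse-variance weighting on all but a bounded number of the largest clusters, without knowledge of the regime. Second, we prove a matching lower bound for every profile of variances (Theorem \ref{thm:lower}). This yields a necessary and sufficient condition for a rate to be attainable. Third, we combine the set with a pretested Wald test, so that nothing is lost asymptotically in the cases that DBD cover (Theorems \ref{thm:pretest} and \ref{thm:test}).

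Several related literatures allow unknown, unequal variances. The tests of \citet{IM} and \citet{CRS} need approximately Gaussian or symmetric cluster estimates. Rates for heteroskedastic mean estimation have likewise been obtained for Gaussian or symmetric errors \citep{DLLZ,CV,HSS}. Discarding large residuals causes no bias in those models, whereas in ours this bias enters the optimal rate. Kurtosis bounds are used for finite-sample intervals with identically distributed data by \citet{Cat} and \citet{DGG}. Our construction borrows the loss of \citet{Hub}, the trimmed residuals of \citet{Rou}, the small-ball method of \citet{Men}, and the choice of a truncation level on half the sample from \citet{LM}. Randomizing the variances in a lower bound follows \citet{CDKL}. To our knowledge, the rate formula, its adaptive attainment and the construction that matches it are new.

Section \ref{sec:model} states the assumptions. Section \ref{sec:between} examines the between estimator, and Section \ref{sec:proposed} develops the new procedure and its optimality. Section \ref{sec:ill} works out two designs, and Section \ref{sec:con} concludes. Proofs are collected in the Appendix.

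\section{The Model}\label{sec:model}

There are $G$ clusters, and cluster $g$ has $N_g$ members with $Y_{gi}=X_{gi}'\beta+\epsilon_{gi}$, where $\beta\in\mathbb R^k$. Writing $x_g$ for the average of the vectors $X_{gi}$, we have
\begin{equation}
\bar Y_g=x_g'\beta+\bar\epsilon_g,\qquad g=1,\dots,G.
\end{equation}
Unless stated otherwise, we condition on the sizes and regressors. In asymptotic statements, these and the error laws may change with $G$.

\begin{assumption}\label{as:err}
The error vectors of different clusters are independent. For some $p\in(2,4]$ and $K\ge1$, and for every $g$,
\[
\E\bar\epsilon_g=0,\qquad 0<\sigma_g^2:=\E\bar\epsilon_g^2<\infty,\qquad \E|\bar\epsilon_g|^p\le K^p\sigma_g^p .
\]
\end{assumption}

We call $\sigma=(\sigma_1,\dots,\sigma_G)$ the \emph{profile}. It is unknown and unrestricted. Weak, semi-strong and strong dependence in the sense of DBD bound $\sigma_g^2$ by a multiple of $h(N_g)/N_g$, with $h(N)=1$, $1\ll h(N)\ll N$ and $h(N)=N$, respectively. When $\sigma_g^2$ has exactly this order, their fourth-moment conditions imply Assumption \ref{as:err}. The assumption also holds, with $p=4$ and $K^4=\max(3,\kappa)$, whenever the errors in a cluster are linear combinations of independent shocks with kurtosis at most $\kappa$. It therefore allows every positive definite covariance matrix within a cluster.

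\begin{assumption}\label{as:des}
$\lmin(G^{-1}\sum_g x_gx_g')$ is bounded away from zero, and $G^{-1}\sum_g\|x_g\|^4$ is bounded.
\end{assumption}

This is the conditional version of the design assumption in DBD. We need it only for the Wald statistic.

\begin{definition}
Let $B_1,\dots,B_J$ be a fixed partition of the clusters into blocks, with $n_j=|B_j|$. The \emph{trivial} partition has one block. The \emph{dyadic} partition labels the clusters so that $N_1\ge\dots\ge N_G$ and sets $B_j=\{g\le G:2^{j-1}\le g<2^j\}$.
\end{definition}

\begin{assumption}\label{as:block}
Let $z_g=x_g/\max(1,\|x_g\|)$. For some $a\in(0,1]$, every block with $n_j\ge1/a$ satisfies
\begin{equation}\label{eq:gram}
\lmin\Big(\sum_{g\in B_j}z_gz_g'\Big)\ge an_j .
\end{equation}
\end{assumption}

For the trivial partition, this follows from Assumption \ref{as:des} by discarding the clusters with large $\|x_g\|$. For the dyadic partition, it asks that the regressors vary among clusters of similar size rank. It is used to bound the radius of our set and plays no role in coverage.

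\begin{definition}\label{def:rho}
For a vector $v$, let $\|v\|_{q,\ell}$ be its $q$-norm after the $\ell$ entries of largest absolute value are deleted. For $M\ge2$, define
\begin{equation}\label{eq:rho}
\rho_M(\sigma)=\min_{w,\ell}\Big\{\Big(\sum_jw_j^2\|\sigma_{B_j}\|_{2,\ell_j}^2\Big)^{1/2}+\sum_jw_j\,\ell_j^{\,1-1/p}\,\|\sigma_{B_j}\|_{p,\ell_j}\Big\}.
\end{equation}
The sums run over blocks with $n_j\ge Mj$. The minimum is over weights $w_j\ge0$ with $\sum_jw_jn_j=1$ and integers $j\le\ell_j\le n_j/M$. If no block qualifies, $\rho_M(\sigma)=\infty$.
\end{definition}

The first term is the noise left after the $\ell_j$ noisiest clusters of each block are neutralized. The second is the bias incurred in doing so without knowing which clusters they are. Clearly $\rho_M$ is nondecreasing in $M$.

\section{The Between Estimator}\label{sec:between}

Let $\hat\beta_A=(\sum_g x_gx_g')^{-1}\sum_g x_g\bar Y_g$, $e_g=\bar Y_g-x_g'\hat\beta_A$ and $\hat\Sigma=\sum_gx_gx_g'e_g^2$. Consider $H_0:R\beta=r$, where $R$ is fixed and has full row rank $\nu$. The statistic of DBD is
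\[
T=(R\hat\beta_A-r)'(F\hat\Sigma F')^{-1}(R\hat\beta_A-r),\qquad F=R\Big(\sum_gx_gx_g'\Big)^{-1}.
\]
In the proof of their Lemma 3, the clusters outside the nearly balanced group are larger than those inside it. With the balance condition understood in this way, the hypotheses of their Theorem 4.4 imply that, for some $b_G>0$,
\begin{equation}\label{eq:bal}
\max_g\E\|x_g\bar\epsilon_g\|^4=O(b_G^2),\qquad \lmin\Big(\sum_g\Var(x_g\bar\epsilon_g)\Big)\ge Gb_G .
\end{equation}
Here $b_G$ has the order of $h(N)/N$ at the size $N$ of the balanced group. When \eqref{eq:bal} fails, so may the test.

\begin{example}\label{ex:fail}
Let the model contain only an intercept. Let $\eta$ equal $-1/3$ with probability $0.9$ and $3$ with probability $0.1$. Consider two designs.

(a) Four clusters are singletons, the others have size $G^2$, and all errors are independent copies of $\eta$.

(b) All clusters have size $G^2$ and independent standard normal errors. Four of them also receive a cluster-wide shock distributed as $\eta$.

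Assumptions \ref{as:err} and \ref{as:des} hold in both. The other $G-4$ clusters contribute $o_P(1)$ to $\sum_g\bar\epsilon_g$ and $\sum_g\bar\epsilon_g^2$, so under $H_0$ the statistic $T$ converges in law to $(\sum_{g\le4}\eta_g)^2/\sum_{g\le4}\eta_g^2$. This limit equals $4>3.85$ with probability at least $0.9^4$. The 5\% test therefore rejects with limiting probability above $0.65$. In (b), POLS and every other weighting by size give the same statistic.
\end{example}

A pretest restores the level. Define the event
\[
\mathcal G=\{\lmin(\hat\Sigma)>\hat Q^2\log G\},\qquad \hat Q=\Big(\sum_g\|x_ge_g\|^p\Big)^{1/p}.
\]

\begin{theorem}\label{thm:pretest}
(i) Under Assumptions \ref{as:err} and \ref{as:des} and $H_0$, for any cluster sizes and any profiles,
\[
\limsup_{G\to\infty}\PP\big(\mathcal G\cap\{T>\chi^2_{\nu,1-\alpha}\}\big)\le\alpha .
\]

(ii) Let the regressors be fixed or random. Suppose that the $x_g\bar\epsilon_g$ are independent and centered, that \eqref{eq:bal} holds, and that the bounds of Assumption \ref{as:des} hold in probability. Then $\PP(\mathcal G)\to1$, and $T\xrightarrow{d}\chi^2_\nu$ under $H_0$.
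\end{theorem}

See the Appendix for the proof. Part (i) allows a dominant cluster to slip through the pretest by producing a small residual. The theorem offers no inference when the pretest fails, and no gain in precision when it passes. The next section supplies both.

\section{The Proposed Estimator}\label{sec:proposed}

Fix $p$, $K$, $a\in(0,1]$ and $\alpha\in(0,1)$, and put $\theta=(3/(8K^2))^{p/(p-2)}$. Let $H$ be the least integer satisfying $H\ge\max(2k,8/\theta)$ and
\begin{equation}\label{eq:H}
\sum_{i\ge1}i(2Hi+1)^ke^{-\theta Hi/32}\le\alpha/4 .
\end{equation}
Set $A=1280K^pH/(a\alpha)$ and $M=16A^2$. Write $y_g=\bar Y_g/\max(1,\|x_g\|)$. Retain the blocks that satisfy both $n_j\ge Mj$ and \eqref{eq:gram}. Assign each cluster to $I_1$ or $I_2$ by an independent fair coin.

The first half chooses weights and thresholds. For $q\in\{2,p\}$, let
\[
\hat\Lambda_j(q,\ell)=\min_{b\in\mathbb R^k}\big\|(y_g-z_g'b)_{g\in B_j\cap I_1}\big\|_{q,\ell}.
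\]
Solve \eqref{eq:rho} over the retained blocks, with $\hat\Lambda_j(q,\ell)$ in place of $\|\sigma_{B_j}\|_{q,\ell}$. Let $\hat\rho$ be the minimum and $(w_j,\ell_j)$ a minimizer, and put $\tau_j=\ell_j^{-1/p}\hat\Lambda_j(p,\ell_j)$.

The second half estimates $\beta$. Let $\mathcal H_\tau(e)$ equal $e^2/2$ for $|e|\le\tau$ and $\tau|e|-\tau^2/2$ otherwise. The estimator and the confidence set are
\begin{equation}\label{eq:est}
\tilde\beta\in\arg\min_b\sum_jw_j\sum_{g\in B_j\cap I_2}\mathcal H_{\tau_j}(y_g-z_g'b),\qquad
\mathcal C=\{b:\|b-\tilde\beta\|\le A\hat\rho\}.
\end{equation}
Ties are broken by any measurable rule. If no block is retained, we set $\hat\rho=\infty$ and $\mathcal C=\mathbb R^k$.

\subsection{Finite-Sample Results and Hypothesis Testing}

\begin{theorem}\label{thm:upper}
Let Assumption \ref{as:err} hold. For every $G$, all cluster sizes, every profile and every partition:

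(i) $\PP(\beta\in\mathcal C)\ge1-\alpha$;

(ii) if Assumption \ref{as:block} also holds, the expected radius of $\mathcal C$ is at most $AK\rho_M(\sigma)$.
\end{theorem}

The Appendix contains the proof. Its main point is that a noisy cluster shows a large residual with probability at least $\theta$, whatever value of $b$ is tried. The data therefore bound the ordered standard deviations from above, although no single one can be estimated. Arbitrary contamination need not reveal itself in this way, and adapting to its unknown amount is costly \citep{LG}.

\begin{corollary}\label{cor:rates}
(i) For the trivial partition and $G\ge M$, $\rho_M(\sigma)\le2G^{-1}(\sum_g\sigma_g^2)^{1/2}$.

(ii) Suppose that $\sigma_g^2\le h(N_g)/N_g$ for all but $L$ clusters, where $h(N)/N$ is nonincreasing. For the dyadic partition and a constant $C=C(p,M)$,
\[
\rho_M(\sigma)\le C\Big(\sum_{g>m}\frac{N_g}{h(N_g)}\Big)^{-1/2},\qquad m=C(1+L)^{2(p-1)/(p-2)} .
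\]
\end{corollary}

With an intercept and Assumption \ref{as:des}, the bound in (i) is at most a constant times the root mean squared error of $\hat\beta_A$. The rate of the between estimator is thus always available with valid coverage. Part (ii) replaces the arithmetic mean of the variances $h(N_g)/N_g$, which governs that rate, by a harmonic mean. The procedure knows neither $h$, nor $L$, nor which clusters are exceptional, and the exceptional variances are arbitrary. Intersecting the two balls, each computed with $\alpha/2$, gives both bounds at once.

We now build a test that does not require $K$ or $a$. Take any $\omega_G\to\infty$. Let $\mathcal C_G$ be the set \eqref{eq:est} computed with $\alpha_G\to0$, $a_G\to0$ and $K_G\to\infty$, where these change so slowly that the resulting $M_G$ is eventually at most $\omega_G$. Reject $H_0$ if
\begin{equation}\label{eq:test}
\mathcal G\text{ occurs and }T>\chi^2_{\nu,1-\alpha},\qquad\text{or}\qquad r\notin R\,\mathcal C_G .
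\end{equation}

\begin{theorem}\label{thm:test}
Under Assumptions \ref{as:err} and \ref{as:des}, the test \eqref{eq:test} has the following properties.

(i) Its asymptotic level is at most $\alpha$ for any cluster sizes and any profiles.

(ii) If \eqref{eq:bal} holds, its null rejection probability tends to $\alpha$. Moreover, along any sequence of alternatives, the probability that the Wald test rejects while \eqref{eq:test} does not tends to zero.

(iii) If Assumption \ref{as:block} holds, its power tends to one whenever $\|R\beta-r\|\ge\omega_G\,\rho_{\omega_G}(\sigma)$.
\end{theorem}

The proofs of the corollary and the theorem are in the Appendix.

\begin{remark}
One may instead consult $\mathcal C_G$ only when $\mathcal G$ fails. This variant keeps property (i). By Theorem \ref{thm:pretest}(ii), it agrees with the test of DBD with probability tending to one under their hypotheses alone, whether or not Assumption \ref{as:err} holds.
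\end{remark}

\subsection{Efficiency}

Let $\sigma_{j,(1)}\ge\sigma_{j,(2)}\ge\cdots$ be the ordered entries of $\sigma$ in block $j$. Since $\ell_j\ge j$ in \eqref{eq:rho}, the radius $\rho_M(\sigma)$ depends only on the $\sigma_{j,(i)}$ with $i>j$, and it is nondecreasing in them. Let $\mathcal M(\sigma)$ be the class of laws satisfying Assumption \ref{as:err} whose profile $\sigma'$ obeys
\[
\sigma'_{j,(i)}\le\sigma_{j,(i)}\qquad\text{for all }j\text{ and }j<i\le n_j .
\]
The bound of Theorem \ref{thm:upper}(ii) holds uniformly on this class. The next theorem applies even to procedures designed with knowledge of $\sigma$.

\begin{theorem}\label{thm:lower}
Let the model contain an intercept, and let $M\ge2$. There are constants $K_0$ and $c_0>0$, depending only on $M$, with the following property. Let $K\ge K_0$. Let $\mathcal D$ be any confidence set, possibly randomized and based on the individual observations, with coverage at least $0.9$ for all $\beta$ and all laws satisfying Assumption \ref{as:err}. Then for all cluster sizes, every partition, every profile $\sigma$ and every $0<\rho<\rho_M(\sigma)$, some law in $\mathcal M(\sigma)$ gives
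\[
\PP(\operatorname{diam}\mathcal D\ge c_0\rho)\ge3/4 .
\]
\end{theorem}

The proof, in the Appendix, hides a shift of the intercept by exchanging probability mass between clusters of different variances. The exchanges run along a geometric sequence of scales, and the second term of \eqref{eq:rho} measures how much can pass through each scale. The two theorems use different values of $M$ for a given $K$, but together they characterize the attainable rates.

\begin{corollary}\label{cor:iff}
Consider sequences of designs with an intercept, partitions satisfying Assumption \ref{as:block}, profiles $\sigma$ and numbers $\delta_G>0$. The following are equivalent.

(a) For every $K$, there are confidence sets with coverage at least $0.9$ under Assumption \ref{as:err} whose diameter is $O_P(\delta_G)$ uniformly over $\mathcal M(\sigma)$.

(b) For every $M\ge2$, $\rho_M(\sigma)=O(\delta_G)$ as $G\to\infty$.
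\end{corollary}

\begin{remark}
Optimality here concerns the order of the diameter in the model of Assumption \ref{as:err}, which puts no bounds on the variances. Individual slopes may be estimable faster from within-cluster variation. The constants $A$ and $M$ are explicit, but far too large for samples of ordinary size.
\end{remark}

\section{Illustration}\label{sec:ill}

We compute the rates in two designs, with an intercept only and $p=4$.

\subsection{Unbalanced Clusters}

Let $N_g=\lceil(G/g)^\gamma\rceil$ with $\gamma>1$, so that the total sample size has order $G^\gamma$. Let $\sigma_1=1$, and let $\sigma_g^2=1/N_g$ for $g\ge2$. The first cluster holds a fixed share of the sample, so POLS is inconsistent. The between estimator has rate $G^{-1/2}$. Corollary \ref{cor:rates}(ii) with $L=1$ gives a valid interval of length $O_P(G^{-\gamma/2})$, the rate that would apply if all observations were independent.

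\subsection{Balanced Clusters With Mixed Dependence}

Let all clusters have size $N$. Let $\sigma_g=1$ for $L$ of them, where $1\le L\le G/M$, and let $\sigma_g=N^{-1/2}$ for the rest. For the trivial partition,
\[
\rho_M(\sigma)\asymp\frac1{\sqrt{NG}}+\min\Big\{\frac{\sqrt L}{G},\ \frac1{\sqrt N}\Big(\frac LG\Big)^{3/4}\Big\}.
\]
The choices $\ell=1$ and $\ell=L$ give the upper bound. For the lower bound, the first term of \eqref{eq:rho} is always at least $(2NG)^{-1/2}$. If $\ell<L$, the criterion is at least $(\sqrt{L-\ell}+\ell^{3/4})/G\ge\sqrt L/G$. If $\ell\ge L$, it is at least $L^{3/4}(G/2)^{1/4}/(G\sqrt N)$.

Up to order $G^{1/3}$ unidentified strongly dependent clusters therefore leave the rate $(NG)^{-1/2}$ intact, however large $N$ is. In Example \ref{ex:fail}(b), our interval has length $O_P(G^{-3/2})$, while the error of $\hat\beta_A$ has order $G^{-1}$.

\section{Conclusion}\label{sec:con}

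Inference from cluster averages requires neither balanced sizes nor a common regime of dependence. A standardized moment bound gives finite-sample coverage, and the trimmed norms in \eqref{eq:rho} determine the attainable precision. Calibration at practical sample sizes, sharp constants and the use of within-cluster variation remain open.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}

We use two published inequalities. For independent centered variables $Z_i$ and $1\le s\le2$, $\E|\sum Z_i|^s\le2\sum\E|Z_i|^s$ \citep{vBE}. For independent positive semi-definite $k\times k$ matrices $Z_i$ of spectral norm at most one, with $\mu=\lmin(\sum\E Z_i)$, we have $\PP(\lmin(\sum Z_i)\le\mu/2)\le ke^{-\mu/8}$ \citep[Theorem 1.1]{Tro}. We call the latter the Chernoff bound.

\begin{lemma}\label{lem:ball}
If $\E\xi=0$, $\E\xi^2=s^2>0$ and $\E|\xi|^p\le K^ps^p$, then $\PP(|\xi-c|>s/2)\ge\theta$ for every real $c$.
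\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:ball}}

Let $v^2=\E(\xi-c)^2=s^2+c^2$. The $L_p$ norm of $\xi-c$ is at most $Ks+|c|\le\sqrt2Kv$. By H\"older's inequality,
\[
\tfrac34v^2\le\E\big[(\xi-c)^21\{|\xi-c|>v/2\}\big]\le2K^2v^2\,\PP(|\xi-c|>v/2)^{1-2/p}.
\]
Since $v\ge s$, the claim follows. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{thm:pretest}}

Put $u_g=x_g\bar\epsilon_g$, $S=\sum_gu_g$ and $Q=(\sum_g\|u_g\|^p)^{1/p}$. Since $x_ge_g-u_g=-x_gx_g'(\hat\beta_A-\beta)$, Assumption \ref{as:des} gives
\[
D:=\Big(\sum_g\|x_ge_g-u_g\|^2\Big)^{1/2}=O_P(G^{-1/2})\|S\| .
\]
The triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:res}
|\hat Q-Q|\le D,\qquad \Big\|\hat\Sigma-\sum_gu_gu_g'\Big\|\le2D\Big(\sum_g\|u_g\|^2\Big)^{1/2}+D^2 .
\end{equation}
Under $H_0$, $T=S'F'(F\hat\Sigma F')^{-1}FS$.

(i) Relabel the clusters so that $\varsigma_g=\|x_g\|\sigma_g$ is nonincreasing. Let $m=\lceil(\log G)^{1/4}\rceil$, $S_0=\sum_{g>m}u_g$, $\Sigma_0=\Var(S_0)$ and $Q_0=(\sum_{g>m}\varsigma_g^p)^{1/p}$.

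\textbf{Step 1:} We show that $Q_0\le CQ$ with probability tending to one, for a constant $C$. This is trivial if $\varsigma_m=0$. Otherwise let $\Gamma=\sum_g\min(\varsigma_g,\varsigma_m)^p\ge\max(Q_0^p,m\varsigma_m^p)$, and note that
\[
(2Q)^p\ge\sum_g\min(\varsigma_g,\varsigma_m)^p\,1\{|\bar\epsilon_g|>\sigma_g/2\}.
\]
The sum has mean at least $\theta\Gamma$ by Lemma \ref{lem:ball}, and variance at most $\varsigma_m^p\Gamma\le\Gamma^2/m$. It therefore exceeds $\theta\Gamma/2$ with probability tending to one.

\textbf{Step 2:} As $p\le4$, we have $\E\|S_0\|^2\le G^{1/2}Q_0^2$ and $\sum_g\|u_g\|^2\le G^{1/2}Q^2$. Also $\|S-S_0\|\le mQ$. By Step 1, $\|S\|=O_P(G^{1/4})Q$, so $D=O_P(G^{-1/4})Q$. Now \eqref{eq:res} gives $\hat Q=(1+o_P(1))Q$ and $\|\hat\Sigma-\sum_gu_gu_g'\|=O_P(1)Q^2$. The von Bahr--Esseen inequality with $s=p/2$, applied to each entry, gives $\|\sum_{g>m}u_gu_g'-\Sigma_0\|=O_P(1)Q_0^2$. The first $m$ terms add at most $mQ^2$. Hence $\|\hat\Sigma-\Sigma_0\|=O_P(m)Q^2$.

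\textbf{Step 3:} On $\mathcal G$ we have $Q^2=O_P(1/\log G)\lmin(\hat\Sigma)$. Since $m^2=o(\log G)$, it follows that on $\mathcal G$, $\lmin(\Sigma_0)=(1+o_P(1))\lmin(\hat\Sigma)$ and
\begin{equation}\label{eq:onG}
\|\hat\Sigma-\Sigma_0\|+\|S-S_0\|^2+Q_0^2=o_P(1)\,\lmin(\Sigma_0).
\end{equation}
It suffices to treat subsequences along which $\PP(\mathcal G)$ is bounded away from zero. Along them, $\Sigma_0$ is eventually nonsingular, and \eqref{eq:onG} forces the nonrandom ratio $Q_0^2/\lmin(\Sigma_0)$ to vanish. Lyapunov's theorem then gives $\Sigma_0^{-1/2}S_0\xrightarrow{d}N(0,I_k)$. By \eqref{eq:onG} again, $T=\|\Pi\Sigma_0^{-1/2}S_0\|^2+o_P(1)$ on $\mathcal G$, where $\Pi$ is the nonrandom projection onto the $\nu$-dimensional range of $\Sigma_0^{1/2}F'$. This proves (i).

(ii) By \eqref{eq:bal} and Markov's inequality, $Q^2=O_P(G^{2/p}b_G)$, while $\|S\|^2$ and $\sum_g\|u_g\|^2$ are $O_P(Gb_G)$. Thus $D^2=O_P(b_G)$. From \eqref{eq:res} and Chebyshev's inequality, $\|\hat\Sigma-\Var(S)\|=O_P(\sqrt G\,b_G)$ and $\hat Q^2\log G=o_P(Gb_G)$. Hence $\PP(\mathcal G)\to1$. The fourth-moment Lyapunov ratio of $S$ is $O(1/G)$, and the limit of $T$ follows. \qed

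\medskip
From here on, write $\xi_g=y_g-z_g'\beta$, and let $s_g\le\sigma_g$ be its standard deviation. The $\xi_g$ satisfy Assumption \ref{as:err}, and $\|z_g\|\le1$.

\begin{lemma}\label{lem:order}
With probability at least $1-\alpha/4$, simultaneously for all $j$, all $\ell\ge j$ and $q\in\{2,p\}$,
\[
\|s_{B_j}\|_{q,2H\ell}\le2H^{1/q}\hat\Lambda_j(q,\ell).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:order}}

Fix $j$ and $i\ge j$ with $m=Hi\le n_j$. Consider the $m$ clusters of $B_j$ with the largest $s_g$. Say that $d\in\mathbb R^k$ \emph{exposes} such a cluster if $g\in I_1$ and $|\xi_g-z_g'd|>s_g/2$.

Given $d$, collect those of the $m$ constraints $|\xi_g-z_g'd|\le s_g/2$ that it satisfies. They define a nonempty polyhedron. A minimal face of this polyhedron is the solution set of at most $k$ linearly independent equations $z_g'd=\xi_g\pm s_g/2$. The point of least norm in that face exposes no cluster that $d$ does not. It therefore suffices to examine the least-norm solutions of at most $(2m+1)^k$ such systems.

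Each solution depends on at most $k$ errors. Given these, at least $m-k\ge m/2$ other clusters are exposed independently, each with probability at least $\theta/2$ by Lemma \ref{lem:ball}. Since $i\le\theta m/8$, the Chernoff bound shows that fewer than $i$ are exposed with probability at most $e^{-\theta m/32}$. Sum over the systems and over the pairs $j\le i$, and use \eqref{eq:H}. With probability at least $1-\alpha/4$, every $d$ exposes at least $i$ clusters, for all such pairs.

Let $s_{(1)}\ge s_{(2)}\ge\cdots$ be the ordered values in $B_j$, padded with zeros. On this event, for every $b$ and $i\ge j$, the $i$th largest absolute residual in $B_j\cap I_1$ is at least $s_{(Hi)}/2$. Hence
\[
2^q\hat\Lambda_j(q,\ell)^q\ge\sum_{i>\ell}s_{(Hi)}^q\ge\frac1H\sum_{i\ge H(\ell+1)}s_{(i)}^q\ge\frac1H\|s_{B_j}\|_{q,2H\ell}^q ,
\]
as required. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{thm:upper}}

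(i) We may assume that some block is retained.

\textbf{Step 1:} By the Chernoff bound, every retained block satisfies
\begin{equation}\label{eq:half}
\lmin\Big(\sum_{g\in B_j\cap I_2}z_gz_g'\Big)\ge an_j/4,
\end{equation}
except with probability at most $k\sum_{j\ge1}e^{-aMj/16}\le16k/(aM)\le\alpha/4$. Condition on the split and on the data in $I_1$, and suppose that \eqref{eq:half} and the event of Lemma \ref{lem:order} hold. The errors in $I_2$ remain independent, with their original laws.

Write $\hat v_j=\hat\Lambda_j(2,\ell_j)$, so that $\hat\rho=(\sum_jw_j^2\hat v_j^2)^{1/2}+\sum_jw_j\ell_j\tau_j$. As $2H\ell_j<n_j$, Lemma \ref{lem:order} gives $\tau_j>0$, and so $\hat\rho>0$. Treating the $2H\ell_j$ largest $s_g$ separately, the lemma also gives
\begin{equation}\label{eq:sums}
\sum_{g\in B_j}\min(1,s_g/\tau_j)^p\le18H\ell_j,\qquad
\sum_{g\in B_j}\min(s_g,\tau_j)^2\le2H\ell_j\tau_j^2+4H\hat v_j^2 .
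\end{equation}
H\"older's inequality gives $\hat v_j\le n_j^{1/2-1/p}\ell_j^{1/p}\tau_j\le\sqrt{n_j}\,\tau_j$. Putting all the weight on block $j$ is feasible, so for each retained $j$,
\begin{equation}\label{eq:tau}
\hat\rho\le\frac{\hat v_j+\ell_j\tau_j}{n_j}\le\frac{2\tau_j}{\sqrt M}=\frac{\tau_j}{2A}.
\end{equation}

\textbf{Step 2:} Let $\psi_\tau=\mathcal H_\tau'$, which clips its argument at $\pm\tau$. Since $\E\xi_g=0$ and $|\psi_\tau(e)-e|\le\tau^{1-p}|e|^p$,
\[
|\E\psi_\tau(\xi_g)|\le K^p\tau\min(1,s_g/\tau)^p .
\]
In addition, $\E\psi_\tau(\xi_g)^2\le\min(s_g,\tau)^2$ and $\PP(|\xi_g|>\tau/2)\le16K^p\min(1,s_g/\tau)^p$. Define
\[
\Psi=\sum_jw_j\sum_{g\in B_j\cap I_2}z_g\psi_{\tau_j}(\xi_g),\qquad
Z=\sum_jw_j\sum_{g\in B_j\cap I_2}1\{|\xi_g|>\tau_j/2\}.
\]
By \eqref{eq:sums}, $\|\E\Psi\|\le18K^pH\hat\rho$ and $\E\|\Psi-\E\Psi\|^2\le4H\hat\rho^2$. Thus $\E\|\Psi\|\le20K^pH\hat\rho$. Likewise $\E Z\le288K^pH\sum_jw_j\ell_j\le288K^pH/M$. By Markov's inequality, each of the bounds
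\begin{equation}\label{eq:good}
\|\Psi\|<aA\hat\rho/16,\qquad Z\le a/8
\end{equation}
fails with probability at most $\alpha/4$.

\textbf{Step 3:} Let $\mathcal L$ be the criterion in \eqref{eq:est}, and let $\|d\|=A\hat\rho$. By \eqref{eq:tau}, $|z_g'd|\le\tau_j/2$. The terms with $|\xi_g|\le\tau_j/2$ are therefore quadratic between $\beta$ and $\beta+d$, and the other terms are convex. Under \eqref{eq:half} and \eqref{eq:good},
\[
\mathcal L(\beta+d)-\mathcal L(\beta)\ge-\|\Psi\|\,\|d\|+\tfrac12(a/4-Z)\|d\|^2>0 .
\]
By convexity, every minimizer lies within $A\hat\rho$ of $\beta$. The four excluded events have total probability at most $\alpha$.

(ii) Since $M\ge1/a$, all blocks with $n_j\ge Mj$ are retained. Let $(w,\ell)$ attain \eqref{eq:rho}. In $\hat\Lambda_j$, take $b=\beta$ and delete whichever of the $\ell_j$ clusters with the largest $\sigma_g$ lie in $I_1$. This gives
\[
\E\hat\Lambda_j(2,\ell_j)^2\le\|\sigma_{B_j}\|_{2,\ell_j}^2,\qquad \E\hat\Lambda_j(p,\ell_j)^p\le K^p\|\sigma_{B_j}\|_{p,\ell_j}^p .
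\]
Jensen's inequality yields $\E\hat\rho\le K\rho_M(\sigma)$. \qed

\medskip\noindent\textbf{Proof of Corollary \ref{cor:rates}}

For (i), take $\ell_1=1$ and $w_1=1/G$.

For (ii), let $j_0$ be the least $j$ with $2^{j-1}\ge C_1(1+L)^{2(p-1)/(p-2)}$. Choose $C_1=C_1(M)\ge1$ so large that $j+L\le2^{j-1}/M$ for all $j\ge j_0$. If $G<2^{j_0}$, the asserted bound is infinite for large $C$. Otherwise use the complete blocks with $j\ge j_0$, for which $n_j=2^{j-1}$.

Let $t_j^2=\max_{g\in B_j}h(N_g)/N_g$ and $W=\sum_jn_jt_j^{-2}$. Take $\ell_j=j+L$ and $w_j=t_j^{-2}/W$. Then $\|\sigma_{B_j}\|_{q,\ell_j}\le n_j^{1/q}t_j$, and by the Cauchy--Schwarz inequality,
\[
\rho_M(\sigma)\le W^{-1/2}\Big[1+\Big(\sum_{j\ge j_0}(j+L)^{2-2/p}\,2^{-(j-1)(1-2/p)}\Big)^{1/2}\Big].
\]
The series is bounded by a constant depending on $p$, because $L^{2-2/p}\le2^{(j_0-1)(1-2/p)}$. Block $j+1$ has at most $2n_j$ members, each with $N_g/h(N_g)\le t_j^{-2}$. Hence $2W\ge\sum_{g\ge2^{j_0}}N_g/h(N_g)$. \qed

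\medskip\noindent\textbf{Proof of Theorem \ref{thm:test}}

Eventually $K_G\ge K$, so $\PP(\beta\notin\mathcal C_G)\le\alpha_G\to0$ by Theorem \ref{thm:upper}. Parts (i) and (ii) now follow from Theorem \ref{thm:pretest}, since $\mathcal G$ does not depend on $\beta$.

For (iii), Assumption \ref{as:block} eventually holds with $a_G$. If $\beta\in\mathcal C_G$ and $r\in R\,\mathcal C_G$, then $\|R\beta-r\|\le2\|R\|A_G\hat\rho$. By Theorem \ref{thm:upper}(ii), Markov's inequality and $M_G\le\omega_G$, this has probability at most $2\|R\|A_GK_G/M_G=\|R\|K_G/(8A_G)\to0$. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{thm:lower}}

\textbf{Step 1:} We modify the profile. Put $\delta=\rho/2$ and $f_j=n_j\delta$. Call an integer $\ell\in[j,n_j/M]$ \emph{admissible} for block $j$ if $\ell^{1-1/p}\|\sigma_{B_j}\|_{p,\ell}\le f_j$. Let $\mathcal A$ be the set of blocks with an admissible integer. For $j\in\mathcal A$, let $\ell_j$ be the largest one, and let $v_j=\|\sigma_{B_j}\|_{2,\ell_j}>0$. If $\mathcal A$ is nonempty, weights proportional to $n_j/v_j^2$ on $\mathcal A$ show that
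\[
2\delta<\rho_M(\sigma)\le\Big(\sum_{j\in\mathcal A}n_j^2/v_j^2\Big)^{-1/2}+\delta .
\]
So in every case $\sum_{j\in\mathcal A}f_j^2/v_j^2<1$.

For $j\in\mathcal A$, put $m_0=\ell_j+1$ and lower the $m_0$ largest entries of $\sigma_{B_j}$ to $\sigma_{j,(m_0)}$. For $j\notin\mathcal A$, put $m_0=\min(j,n_j)$ and raise the $m_0$ largest entries to a common large value. Let $V_j$ be the sum of squares of the modified entries. If the raised values are large enough, then
\begin{equation}\label{eq:info}
\sum_jf_j^2/V_j\le1 .
\end{equation}
In Steps 2--4 we fix a block and drop its index from $n_j$, $f_j$ and $V_j$. Its modified entries $\bar\sigma_1\ge\dots\ge\bar\sigma_n$ satisfy $\bar\sigma_1=\bar\sigma_{m_0}$, and $\bar\sigma_i\le\sigma_{j,(i)}$ for $i>j$. Every integer $m\in[m_0,n/M]$ is at least $j$ and is not admissible, so
\begin{equation}\label{eq:tail}
\sum_{i>m}\bar\sigma_i^p>f^pm^{1-p}.
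\end{equation}
For a \emph{type} $u\in(0,20n]$, put $\bar\sigma(u)=\bar\sigma_{\min(\lceil u\rceil,n)}$.

\textbf{Step 2:} We link successive scales. Let $m_t=2^tm_0$ and $\kappa_t=f/m_t$. Let $t^*$ be the least $t\ge0$ with $2m_t>n/M$. Then $\delta\le\kappa_{t^*}<2M\delta$. For each $t<t^*$, we construct a probability density $\pi_t$ on $(0,n]$ such that
\begin{equation}\label{eq:relay}
m_t\pi_t(u)\le16\min\{1,\bar\sigma(u)/\kappa_t\}^p .
\end{equation}
If $\bar\sigma(m_{t+1})\ge\kappa_t$, take the uniform density on $(m_t,m_{t+1}]$. These intervals are disjoint for different $t$.

Otherwise, let $S(u)=\int_u^n\bar\sigma(v)^p\,dv$ and $D_t=f^pm_{t+1}^{1-p}$. Put $\pi_t(u)=2\bar\sigma(u)^p/D_t$ on $\{u\le n:D_t/2<S(u)\le D_t\}$, and zero elsewhere. By \eqref{eq:tail}, $S(m_{t+1})>D_t$. Thus $\pi_t$ integrates to one and vanishes for $u\le m_{t+1}$. Where it is positive, $\bar\sigma<\kappa_t$ and $m_t\pi_t=2^p(\bar\sigma/\kappa_t)^p$, which gives \eqref{eq:relay}. These sets are also disjoint for different $t$, because $D_{t+1}<D_t/2$.

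Hence, for each $u$, at most two of the values $\pi_t(u)$ with $t<t^*$ are positive. Finally, let $\pi_{t^*}$ be the uniform density on $(0,20n]$.

\textbf{Step 3:} We define the amounts exchanged. Let $\mathcal U=\{u\le n:\bar\sigma(u)^2\ge V/(2n)\}$ and $V'=\int_{\mathcal U}\bar\sigma^2$. Then $V/2\le V'\le V$ and $V'\ge m_0\bar\sigma_1^2$. Put $d(u)=f\bar\sigma(u)^2/V'$ on $\mathcal U$ and $d(u)=0$ elsewhere, so that $\int d=f$. Both $f$ and $\bar\sigma(u)$ are at most $\sqrt V$. Therefore, on $\mathcal U$,
\[
\delta/2\le d(u)\le\min\{\kappa_0,\,2\bar\sigma(u)\}.
\]
For $u\in\mathcal U$, let $t(u)$ be the largest $t\le t^*$ with $\kappa_t\ge d(u)$. Either $\kappa_{t(u)}<2d(u)$ or $t(u)=t^*$. In both cases $\kappa_{t(u)}\le4Md(u)\le8M\bar\sigma(u)$.

For $0\le t\le t^*$, let $\phi_t=\int_{\mathcal U}d(u)1\{t(u)\le t\}\,du\le f$, and define
\[
\gamma_t^+(u)=\phi_t\pi_t(u),\qquad \gamma_t^-(u)=d(u)1\{t(u)=t\}+\gamma^+_{t-1}(u),
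\]
with $\gamma_{-1}^+=0$. Since $\phi_{t^*}=f$,
\begin{equation}\label{eq:flow}
\int\gamma_t^+=\int\gamma_t^-\quad\text{for every }t,\qquad \sum_t\{\gamma_t^+(u)-\gamma_t^-(u)\}=\frac{\delta}{20}-d(u).
\end{equation}
Moreover, for $0\le q\le p$,
\begin{equation}\label{eq:budget}
\sum_{t\le t^*}\gamma_t^-(u)\kappa_t^{q-1}+\sum_{t<t^*}\gamma_t^+(u)\kappa_t^{q-1}\le C_0\bar\sigma(u)^q,\qquad C_0=(8M)^4+96 .
\end{equation}
Indeed, the term containing $d(u)$ is at most $\kappa_{t(u)}^q\le(8M)^4\bar\sigma^q$. Each positive $\pi_t(u)$ with $t<t^*$ contributes at most $3m_t\pi_t\kappa_t^q\le48\bar\sigma^q$, by \eqref{eq:relay}.

\textbf{Step 4:} We define two laws for each type. Let $c=1/(8C_0)$. The laws $P_u$ and $Q_u$ have the masses below, for $0\le t\le t^*$, and put the remaining mass at zero. Masses at coinciding points are added.
\[
\begin{array}{c|cccc}
 &-\bar\sigma(u)&\bar\sigma(u)&-\kappa_t&\kappa_t\\ \hline
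P_u&1/4&1/4&c\gamma_t^-/\kappa_t&c\gamma_t^-/\kappa_t\\
Q_u&1/4-cd/(2\bar\sigma)&1/4+cd/(2\bar\sigma)&c\gamma_t^-/\kappa_t&c\gamma_t^+/\kappa_t
\end{array}
\]
These are probability laws, by $d\le2\bar\sigma$, by \eqref{eq:budget} with $q=0$, and because $\gamma_{t^*}^+/\kappa_{t^*}\le1/20$.

The law $P_u$ is symmetric. By \eqref{eq:budget}, its variance lies in $[\bar\sigma^2/2,\bar\sigma^2]$ and its $p$th absolute moment is at most $\bar\sigma^p$. By \eqref{eq:flow}, $Q_u$ has mean $\mu=c\delta/20$, which is the same for all types and all blocks. Its $p$th absolute moment is at most $\bar\sigma^p+(2M\delta)^p$. It has mass at least $1/8$ at each of $\pm\bar\sigma$, so its variance is at least $(\bar\sigma^2+\mu^2)/4$. Hence $P_u$ and the centered $Q_u$ satisfy the moment condition of Assumption \ref{as:err} with $K_0=80M/c+4$.

Let $\bar P$ and $\bar Q$ be the averages of these laws over a uniform type. Let $Q_u'$ be $Q_u$ with $\gamma_t^+$ replaced by $\gamma_t^-$. By \eqref{eq:flow}, the $Q_u'$ also average to $\bar Q$. The chi-squared divergence of $Q_u'$ from $P_u$ is at most $2c^2d^2/\bar\sigma^2$. By joint convexity of the Kullback--Leibler divergence,
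\begin{equation}\label{eq:KL}
\mathrm{KL}(\bar Q\,\|\,\bar P)\le\frac{2c^2}{20n}\int\frac{d^2}{\bar\sigma^2}=\frac{c^2f^2}{10nV'}\le\frac{c^2f^2}{5nV}.
\end{equation}

\textbf{Step 5:} We compare two mixtures. Give each cluster an independent type $U_g$, uniform on the type space of its block. Let $\epsilon_g=\bar\epsilon_g\mathbf 1+\zeta_g$, where the $\zeta_g\sim N(0,I-\mathbf 1\mathbf 1'/N_g)$ are independent of everything else. In the first mixture, $\beta=0$ and $\bar\epsilon_g\sim P_{U_g}$. In the second, $\beta=\beta_1$ has intercept $\mu$ and all other entries zero, and $\bar\epsilon_g+\mu\sim Q_{U_g}$. Given the types, both satisfy Assumption \ref{as:err}.

In both mixtures the data are $Y_g=\bar Y_g\mathbf 1+\zeta_g$, and the $\bar Y_g$ are independent with the laws $\bar P$ or $\bar Q$ of their blocks. By \eqref{eq:info} and \eqref{eq:KL}, the total divergence is at most $c^2/5$. By Pinsker's inequality, the total variation distance is below $0.01$. Under the first mixture, $\mathcal D$ therefore contains both $0$ and $\beta_1$ with probability at least $0.9+0.89-1=0.79$.

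Let $U_{j,(i)}$ be the $i$th smallest type in block $j$. Given the types, the first law belongs to $\mathcal M(\sigma)$ if $U_{j,(i)}\ge i$ for all $j<i\le n_j$. Now
\[
\PP(U_{j,(i)}<i)\le\binom{n_j}{i}\Big(\frac{i}{20n_j}\Big)^i\le\Big(\frac e{20}\Big)^i,
\]
and the sum of these bounds over $i>j\ge1$ is below $0.03$. So some realization of the types gives a law in $\mathcal M(\sigma)$ under which $\operatorname{diam}\mathcal D\ge\mu$ with probability at least $3/4$. Since $\mu=c\rho/40$, the theorem holds with $c_0=c/40$. \qed

\medskip\noindent\textbf{Proof of Corollary \ref{cor:iff}}

If (b) holds, apply Theorem \ref{thm:upper} with $\alpha=0.1$ and Markov's inequality. If (b) fails for some $M$, then $\rho_M(\sigma)/\delta_G\to\infty$ along a subsequence. Theorem \ref{thm:lower} then contradicts (a) for $K=K_0$. \qed

\end{document}
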